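\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\epsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\M}{\mathsf{M}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{A L\'evy Approximation of Stationary Generalized Jackson Networks, Uniform over Heavy-Traffic Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We consider open generalized Jackson networks in steady state whose interarrival times, batch sizes and service times may have infinite variance. The loads are bounded away from zero, and we impose one condition on truncated moments. It holds for finite variances and for regularly varying tails of index in $(1,2]$, but does not require regular variation. We prove that the scaled queue lengths at the heavily loaded stations are asymptotically distributed as in an explicit L\'evy-driven fluid network, uniformly in the speeds at which their loads tend to one and in the loads of the other stations. We also identify all limit laws. They factorize over groups of comparably loaded stations, and each factor is the stationary law of an obliquely reflected L\'evy process on which the less loaded stations act through Poisson spikes. This yields a sharp form of the Brownian bottleneck theorem. If arrivals and bottleneck services have finite variance and the other loads are fixed, the theorem holds in steady state if and only if $x^2\Pb(S>x)\to0$ for every non-bottleneck service time $S$ upstream of a bottleneck. For a single bottleneck in a feedforward network we obtain explicit limit laws in several power-tailed cases.
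\end{abstract}

\section{Introduction}
This paper concerns the stationary queue lengths of an open network of single-server stations with Markovian routing. The arrival streams and the routing are fixed, and the server speeds are lowered until some of the loads approach one. Variances may be infinite.

For one station, the scaled workload has an exponential limit when variances are finite \cite{Kingman}. For stable input the limit is the supremum of a stable process with drift, which is Mittag-Leffler distributed in the spectrally positive case \cite{BC,SW}. In a network there are many ways to approach heavy traffic. Koops, Boxma and Mandjes \cite{KBM} compared two of them for a two-node fluid tandem with L\'evy input:
\begin{itemize}
\item in Regime I the upstream load is fixed and the downstream load tends to one;
\item in Regime II both loads tend to one, at comparable speeds.
\end{itemize}
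They found that in Regime I the upstream server leaves no trace in the downstream limit, whether the variance is finite or not. Numerically, however, the Regime II approximation, which retains both servers, was much the better one. They asked what happens in Regime II when the variance is infinite, and whether its advantage persists in larger networks with several bottlenecks. They also contrasted their model with the tandem of \cite{Harrison}, in which service times are random.

For fluid trees with one spectrally positive input, whose Laplace exponent is asymptotically a power, D\k{e}bicki, Kriukov and Mandjes \cite{DKM} have since derived the limits from the explicit joint transform. With random service times or feedback no such transform is known. For finite variances, the diffusion limit is due to Reiman \cite{Reiman}, and Chen and Mandelbaum \cite{CM} showed that non-bottleneck stations may be replaced by instantaneous switches. Stationary laws were treated in \cite{GZ,BL,BDM}. For widely separated loads, Dai, Glynn and Xu \cite{DGX} obtained a product of exponential laws, assuming more than $d+1$ moments in a network of $d$ stations; see \cite{CDG} for the process level. For infinite variances, reflected stable limits of critically loaded networks on finite time intervals are developed in \cite[Ch.~14]{Whitt}, and sojourn times in tandems are studied in \cite{CSW}.

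Long services upstream are known to affect downstream tail probabilities at fixed loads \cite{HS,BFL}. They also govern heavy traffic in the tandem in which each customer has the same service time at both nodes \cite{BD,GTZ}. These results are precursors of the spikes that appear below.

\medskip
Our results hold for loads bounded away from zero. The first two are proved under conditions (A1) and (A2) of Section \ref{sec:ass}.
\begin{itemize}
\item A L\'evy-driven fluid network that retains all stations, in the spirit of Regime II, is asymptotically exact in steady state on the heavy-traffic scale. This holds uniformly over the loads, with any number of bottlenecks (Theorem \ref{thm:uniform}).
\item We determine all limits of the scaled stationary law (Theorem \ref{thm:limit}). Groups of comparably loaded stations become independent. For each group, the more heavily loaded stations act as sources, and the less loaded ones produce Poisson spikes in a multidimensional reflection problem.
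\item We characterize when the less loaded stations can be ignored, as they are in Regime I (Theorem \ref{thm:ignore}). If arrivals and bottleneck services have finite variance, the exact condition on an upstream service time with fixed load is $x^2\Pb(S>x)\to0$ (Theorem \ref{thm:brown}).
\item For a single bottleneck in a feedforward network, with power tails and no negative jumps in the limit, we compute the limit law (Proposition \ref{prop:explicit}). The resulting family contains the exponential, Mittag-Leffler and Fr\'echet laws.
\end{itemize}

Section \ref{sec:model} describes the models. Section \ref{sec:main} states and proves the two main theorems. Section \ref{sec:I} deals with Regime I, and Section \ref{sec:explicit} with explicit laws. Two random walk estimates are proved in Appendix \ref{app}.

\section{Queueing networks and L\'evy-driven networks}\label{sec:model}
We write $f(s,t)=f(t)-f(s)$. Inequalities and maxima of vectors are coordinatewise. The positive constants $c,C$ may change from line to line, and never depend on loads that are being varied.

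\subsection{The two models}
There are $d$ single-server FIFO stations, and the routing matrix $P$ has spectral radius less than one. Station $i$ may receive external batches, with sizes distributed as $B_i\ge1$ and interarrival times distributed as $A_i>0$. Put $\nu_i=\E B_i/\E A_i$, or $\nu_i=0$ if there is no such stream. The solution of $\lambda=\nu+P^\top\lambda$ is assumed to be positive. Service times at $i$ are distributed as $\rho_iS_i/\lambda_i$, where $S_i>0$ and $\E S_i=1$. Thus $\rho_i<1$ is the load, and we set $\e_i=1-\rho_i$. The routing vector $\Phi_i\in\{0,1\}^d$ indicates where a customer goes after service at $i$.

All these sequences are i.i.d.\ and mutually independent. We call $A_i,B_i,S_i$ the \emph{primitives}. They have finite means and fixed laws; only the loads vary.

The queue lengths $Q(t)$, together with the residual interarrival and service times, form a Markov process. Throughout, we assume that a stationary version is given; see \cite{Dai} for standard sufficient conditions. We do not need uniqueness. Flow balance and Campbell's formula give the usual facts: station $i$ has throughput $\lambda_i$ and is idle with probability $\e_i$, and each residual time has tail $a\,\E(\zeta-y)^+$, where $\zeta$ is the duration concerned and $a$ its rate of occurrence.

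Let $\beta_i(t)$ be the busy time and $D_i(t)$ the number of departures of station $i$ in $(0,t]$. Let $\mathcal A(t)$ count the external arrivals. Define
\[
U(t)=\mathcal A(t)-\nu t+\sum_j\sum_{l\le D_j(t)}(\Phi_{j,l}-\E\Phi_j),\qquad
V_i=\lambda_i\beta_i-D_i,\qquad L_i(t)=\lambda_i(t-\beta_i(t)).
\]
Since $V(t)+L(t)=\lambda t-D(t)$, we have
\begin{equation}\label{eq:net}
Q=Q(0)+U+(I-P^\top)(V+L)\ge0,\qquad L\text{ nondecreasing},\qquad \int Q_i\,dL_i=0 .
\end{equation}
During a service, $V_i$ rises linearly by $\rho_iS_i$, and at its end $V_i$ drops by one.

The associated \emph{L\'evy network} $\tilde Q$ solves the reflection problem \eqref{eq:net}, see \cite[Ch.~14]{Whitt}, with $U,V_1,\dots,V_d$ replaced by the following independent L\'evy processes. The process $U$ is a sum of independent compound Poisson processes. For each external stream these have jumps $(B_i-\E B_i)e_i$ and $-\nu_i(A_i-\E A_i)e_i$, each at rate $1/\E A_i$, and for each station they have jumps $\Phi_i-\E\Phi_i$ at rate $\lambda_i$. The process $V_i$ has jumps $\rho_i(S_i-1)$ at rate $\lambda_i$, and drift $-\lambda_i\e_i$. For a line of deterministic servers this is a fluid tandem with L\'evy input.

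We take $\tilde Q$ stationary as well (Remark \ref{rem:exist}). In both models
\begin{equation}\label{eq:idle}
\E L_i(t)=\lambda_i\e_it .
\end{equation}
For $\tilde Q$ this follows from \eqref{eq:net} and a standard fact that we use again below: if two random variables have the same law and their difference has an integrable positive part, then the difference has mean zero.

\subsection{Assumptions and regimes}\label{sec:ass}
Fix $\rho_0\in(0,\frac12)$ and a possibly empty set $\cL$ of stations that never enter heavy traffic. We consider loads with $\rho_i\in[\rho_0,1)$ for all $i$, and $\rho_i\le1-\rho_0$ for $i\in\cL$. The primitives other than $S_i$, $i\in\cL$, are called \emph{ordinary}.

Let $\phi:[1,\infty)\to(0,\infty)$ be continuous and strictly decreasing to zero, with $x\phi(x)$ nondecreasing. Unless stated otherwise, we assume:
\begin{itemize}
\item[(A1)] $\E\min(\zeta^2/x,\zeta)\le C\phi(x)$ for each ordinary primitive $\zeta$, and $x\Pb(S_i>x)\le C\phi(x)$ for $i\in\cL$.
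\item[(A2)] $\limsup_{x\to\infty}\phi(\Lambda x)/\phi(x)<1$ for some $\Lambda>1$.
\end{itemize}
Condition (A1) always holds for
\[
\phi_0(x)=\frac1x+\sum_\zeta\E\min(\zeta^2/x,\zeta),
\]
where the sum is over all primitives. This function satisfies (A2) if, for example, each primitive has a finite variance or a regularly varying tail of index in $(1,2]$. By iteration, (A2) gives a $\delta_0>0$ with
\begin{equation}\label{eq:potter}
\phi(yx)\le Cy^{-\delta_0}\phi(x),\qquad x,y\ge1 .
\end{equation}
In particular, every residual time $R$ satisfies $\Pb(R>y)\le C\phi(y)$; for ordinary primitives this needs only (A1). The \emph{heavy-traffic scale} is $b(\e)=\phi^{-1}(\e)$.

\begin{remark}
Condition (A2) for $\phi_0$ is needed even for the M/G/1 workload $W$ to have a scale. By the Pollaczek--Khinchine formula, $1/\E e^{-W/x}-1$ is of exact order $\phi_0(x)/\e$. Suppose that for some $b_\e$ the laws of $W/b_\e$ are asymptotically tight in $(0,\infty)$. Then $\phi_0(b_\e/\Lambda)\ge2\e$ and $\phi_0(\Lambda b_\e)\le\e/2$ for some $\Lambda$ and all small $\e$. Taking $\e=\phi_0(x)$ gives $\phi_0(\Lambda^2x)\le\phi_0(x)/2$.
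\end{remark}

Consider a convergent sequence of load vectors along which all ratios $\e_i/\e_j$ converge in $[0,\infty]$. Its index $n$ is usually suppressed. The stations with $\e_i\to0$ split into \emph{clusters}, two stations being in the same cluster if their ratio has a limit in $(0,\infty)$. For a cluster $\cC$, choose $\e\to0$ with $\e_k/\e\to\gamma_k\in(0,\infty)$ for $k\in\cC$, and put
\[
b=b_\cC=b(\e),\qquad N=b/\e,\qquad \cF=\{i:\e_i/\e\to\infty\},\qquad \cO=\{j:\e_j/\e\to0\}.
\]
We call the stations of $\cF$ \emph{fast}, and set $\cH=\cC\cup\cF$ and $\gamma_j=0$ for $j\in\cO$. Note that $b=o(N)$ and $N\le Cb^2$.

The sequence is a \emph{regime} if, for every cluster,
\begin{equation}\label{eq:regime}
\frac1b\sum_{l\le Nt}(\zeta_l-\E\zeta)\Rightarrow Y^\zeta(t),\qquad
N\,\Pb(\rho_iS_i/b\in\cdot)\to\Pi_i\quad(i\in\cF).
\end{equation}
The first limit is in the $J_1$ topology, for every ordinary primitive and routing vector $\zeta$. The second is vague convergence on $(0,\infty]$.

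\emph{Every sequence of loads has a subsequence that is a regime, and the $Y^\zeta$ are L\'evy processes with mean zero.} To see this, split the sum at $t=1$ according to whether $\zeta_l\le yb$, and centre both parts. By (A1) and \eqref{eq:potter}, the first part is bounded in $L^2$ and the second has $L^1$ norm at most $Cy^{-\delta_0}$. So the sums are uniformly integrable. Convergence at $t=1$ implies $J_1$ convergence \cite[Thm.~16.14]{Kall}. Similarly, $N\Pb(S_i>yb)$ is bounded for each $y>0$ and uniformly small for large $y$, so $\Pi_i$ has no mass at infinity.

Suppose that $\phi$ is regularly varying of index $1-\alpha$, with $1<\alpha<2$, and that $x\Pb(\zeta>x)/\phi(x)$ converges for every primitive. Then \eqref{eq:regime} is automatic, each $Y^\zeta$ is $\alpha$-stable or zero, and $\Pi_i(y,\infty)$ is a multiple of $y^{-\alpha}$. The same holds with $\alpha=2$ and $\phi(x)=1/x$ if the ordinary primitives have finite variance and $x^2\Pb(S_i>x)$ has a finite limit for $i\in\cL$.

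\subsection{Useful results on reflection}\label{sec:refl}
We use a weighted-norm form of the contraction argument of Harrison and Reiman \cite{HR}. Let $\cH$ be any nonempty set of stations, with complement $\cO$. Put
\[
K=(P_{\cH\cH})^\top,\qquad G=(I-K)^{-1},\qquad v=G\mathbf 1,\qquad \|x\|=\max_i|x_i|/v_i .
\]
Then $Kv=v-\mathbf 1\le\kappa v$ for some $\kappa<1$. This gives the maximum principle
\begin{equation}\label{eq:mp}
z\le 0\vee Kz\quad\Longrightarrow\quad z\le0 .
\end{equation}
Let $\M(x)$ be the fixed point of the contraction $y\mapsto x\vee Ky$. It is the least $y$ with $y\ge x$ and $y\ge Ky$. Hence $\M$ is nonnegative, monotone, coordinatewise convex, and nonexpansive for $\|\cdot\|$.

By \eqref{eq:net}, the process $W=GQ_\cH$ satisfies
\begin{equation}\label{eq:W}
W=W(0)+X+L_\cH,\qquad W\ge KW,\qquad \int (W-KW)_i\,dL_i=0,
\end{equation}
where
\begin{equation}\label{eq:X}
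X=Z+V_\cH,\qquad Z=G\big(U_\cH-(P_{\cO\cH})^\top(V_\cO+L_\cO)\big).
\end{equation}
For any c\`adl\`ag solution of \eqref{eq:W} with nondecreasing $L$, the one-dimensional reflection formula gives, for $u\le t$,
\begin{equation}\label{eq:sup}
W_i(t)=\big(W_i(u)+X_i(u,t)\big)\vee\sup_{u\le s\le t}\big((KW(s))_i+X_i(s,t)\big).
\end{equation}
The following lemma compares a gradual movement of the input with a single jump.

\begin{lemma}\label{lem:ramp}
Let \eqref{eq:W} hold, and let $J\in\R^\cH$ and $\delta\ge0$. Let $h$ be nondecreasing with $h(u)=0$. If $X(s,t)\le h(s,t)J+\delta v$ for $u\le s\le t\le u'$, then
\[
W(t)\le \M\big(W(u)+h(t)J\big)+\frac{\delta v}{1-\kappa},\qquad u\le t\le u'.
\]
\end{lemma}
\begin{proof}
The function $y\mapsto\M(W(u)+yJ)-yJ$ is convex, and is nowhere below its value $W(u)$ at zero. It is therefore nondecreasing on $[0,\infty)$. So $m(t)=\M(W(u)+h(t)J)$ satisfies $m(s,t)\ge h(s,t)J$, as well as $m\ge Km$.

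Let $a=\sup_{[u,u']}\|(W-m)^+\|$. Every term on the right of \eqref{eq:sup} is then at most $m_i(t)+(\kappa a+\delta)v_i$. Hence $a\le\kappa a+\delta$.
\end{proof}

\section{The steady state in heavy traffic}\label{sec:main}
\subsection{Main results}
\begin{theorem}\label{thm:uniform}
Assume {\rm(A1)} and {\rm(A2)} with $\cL=\emptyset$, and let $\mathcal I$ be a nonempty set of stations. The Prokhorov distance between the stationary laws of
\[
\big(Q_i/b(\e_i)\big)_{i\in\mathcal I}\qquad\text{and}\qquad\big(\tilde Q_i/b(\e_i)\big)_{i\in\mathcal I}
\]
tends to zero as $\max_{i\in\mathcal I}\e_i\to0$, uniformly over $\rho\in[\rho_0,1)^d$.
\end{theorem}

We prove this by finding the limits of both models. Fix a regime and a cluster $\cC$, and take $K,G,\M$ as in Section \ref{sec:refl} for $\cH=\cC\cup\cF$. From independent copies of the limits in \eqref{eq:regime}, define
\begin{align*}
\hat U_i(t)&=Y^{B_i}(t/\E A_i)-\nu_iY^{A_i}(t/\E A_i)+\sum_jY_i^{\Phi_j}(\lambda_jt),\\
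\hat V_j(t)&=Y^{S_j}(\lambda_jt)-\lambda_j\gamma_jt\qquad(j\in\cC\cup\cO),\\
\hat Z&=G\big(\hat U_\cH-(P_{\cO\cH})^\top\hat V_\cO\big),\qquad \hat X=\hat Z_\cC+\hat V_\cC .
\end{align*}
Terms of absent streams are omitted. Note that $\E\hat X_k(1)=-\lambda_k\gamma_k<0$.

For each $i\in\cF$, take an independent Poisson process of \emph{spikes} $(t,y)$ with intensity $\lambda_i\,dt\,\Pi_i(dy)$. Let $\xi_i(t)=y$ at a spike, and $\xi_i(t)=0$ otherwise. Define $J(t)\in\R^\cH$ by
\[
J_\cC(t)=\Delta\hat X(t),\qquad J_\cF(t)=\Delta\hat Z_\cF(t)+\xi(t).
\]
A c\`adl\`ag function $w:[0,\infty)\to\R^\cH$, with queue lengths $q=(I-K)w$, solves the \emph{spiked reflection problem} if
\begin{itemize}
\item[(S1)] $q\ge0$, $q_\cF=0$, and $\ell=w_\cC-w_\cC(0)-\hat X$ is nondecreasing;
\item[(S2)] $w_\cC(t)=\M\big(w(t-)+J(t)\big)_\cC$ for every $t>0$;
\item[(S3)] the nonatomic part of $d\ell_k$ is carried by $\{q_k=0\}$, for $k\in\cC$.
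\end{itemize}

A spike represents one very long service at a fast station. Customers collect there, and stations of $\cC$ may run dry and lose capacity. The fast stations then empty again. This episode takes no time on the scale $N$, but the lost capacity remains in $\ell$.

\begin{theorem}\label{thm:limit}
Assume {\rm(A1)} and {\rm(A2)}, and consider a regime.
\begin{enumerate}
\item[(i)] For each cluster $\cC$ there is exactly one law $\pi_\cC$ for which the spiked problem has a solution with $q(0)$ independent of the driving processes and $q_\cC(t)\sim\pi_\cC$ for all $t$.
\item[(ii)] The stationary vectors $Q_\cC/b_\cC$ converge in distribution, jointly over all clusters, to $\bigotimes_\cC\pi_\cC$. For each cluster, the finite-dimensional distributions of $Q_\cC(N\cdot)/b_\cC$ converge to those of the solution in {\rm(i)}.
\item[(iii)] If $\cL=\emptyset$, then {\rm(ii)} also holds for $\tilde Q$, with the same limits.
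\end{enumerate}
\end{theorem}

The proof requires a tail bound, followed by a deterministic study of the spiked problem.

\subsection{A tail bound for all loads}
\begin{proposition}\label{prop:tail}
For all loads as in Section \ref{sec:ass}, all stations $i$ and all $x\ge1$,
\[
\Pb(Q_i>x)\le C\sqrt{\phi(x)/\e_i}.
\]
If $\cL=\emptyset$, the bound also holds for $\tilde Q$, and {\rm(A2)} is not needed.
\end{proposition}
\begin{proof}
In the queueing network put $\theta_j=\lambda_j\e_j/\rho_j$, $\Xi_j=\lambda_j\beta_j/\rho_j-D_j$ and $L_j'=L_j/\rho_j$. In the L\'evy network put $\theta_j=\lambda_j\e_j$, $\Xi_j(t)=V_j(t)+\theta_jt$ and $L_j'=L_j$. In both cases
\begin{equation}\label{eq:Xi}
V(t)+L(t)=\Xi(t)-\theta t+L'(t).
\end{equation}
For $T\ge1$ let
\[
\Omega_T=\sup_{t\le T}|U(t)|+\sum_{j\notin\cL}\sup_{t\le T}|\Xi_j(t)|+\sum_{j\in\cL}\sup_{s\le t\le T}\big(\Xi_j(s,t)-\tfrac12\theta_j(t-s)\big).
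\]
The number of terms of each sequence used by time $T$ is bounded by a renewal or Poisson count with mean at most $CT$. This count is either a stopping time for that sequence or independent of it.

The first two parts of $\Omega_T$ are thus bounded by multiples of the maxima of the centred partial sums up to these counts. The third part is bounded by the largest rise of the walk with steps $\frac12(1+\rho_j)S_j-1$. In each case there is an error of at most $C(1+R\wedge T)$ from the residual times $R$ at time zero, and $\E(R\wedge T)\le z+CT\phi(z)$. Lemma \ref{lem:rw} therefore gives
\begin{equation}\label{eq:Omega}
\E\Omega_T\le C\big(z+T\phi(z)\big),\qquad z,T\ge1 .
\end{equation}

Let $\eta\in(0,\rho_0)$ be a small constant. There is an $m\in\{0,\dots,d-1\}$ such that, with $\e=\eta^m\e_i$, no $\e_j$ lies in $[\eta\e,\e)$. Take $\cH=\{j:\e_j\ge\e\}$, which contains $i$ and $\cL$. By \eqref{eq:Xi}, $W$ solves \eqref{eq:W} with regulator $L'_\cH$ and input $X'(t)=Z(t)+\Xi_\cH(t)-\theta_\cH t$. In $Z$, the term involving $L'_\cO$ is nonincreasing, and the drift due to $\theta_\cO$ is at most $C\eta\e$. For $\eta$ small enough,
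\[
X'(s,t)\le\big(C\Omega_T-c\e(t-s)\big)v,\qquad 0\le s\le t\le T.
\]
Lemma \ref{lem:ramp} with $J=0$ gives $\sup_{t\le T}\|W(t)\|\le\|W(0)\|+C\Omega_T$. Inserting this in \eqref{eq:sup}, we obtain the drift inequality
\begin{equation}\label{eq:drift}
\|W(T)\|-\|W(0)\|\le-\min\big(c\e T,(1-\kappa)\|W(0)\|\big)+C\Omega_T .
\end{equation}
By stationarity the left side has mean zero. Take $T=x/\e$ and use $Q_i\le W_i$ to get $\Pb(Q_i>x)\le C\,\E\Omega_T/x$.

We may assume that $\phi(x)\le\e$. Let $z=1\vee x\sqrt{\phi(x)/\e}$, so that $z\le x$. Then $T\phi(z)\le Tx\phi(x)/z\le z$. Also $z\le Cx\sqrt{\phi(x)/\e}$, because $x\phi(x)\ge\phi(1)$. The claim now follows from \eqref{eq:Omega} and $\e\ge\eta^d\e_i$.
\end{proof}

\subsection{The spiked reflection problem}
In this subsection the driving paths are fixed. Thus $\hat X$ is c\`adl\`ag with $\hat X(0)=0$, $J_\cC=\Delta\hat X$, and $J$ vanishes at zero and outside a countable set.

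\begin{lemma}\label{lem:unique}
There is at most one solution with a given initial value. If $\hat X_k(t)\to-\infty$ for all $k\in\cC$, then any two solutions satisfy $w(t)-w'(t)\to0$ as $t\to\infty$.
\end{lemma}
\begin{proof}
Put $w^*(s)=\M(w(s-)+J(s))$. For $k\in\cC$ we have $w_k(s)=w_k^*(s)\ge(Kw^*(s))_k$. Equality holds $d\ell_k$-almost everywhere. At an atom this follows from the fixed point equation for $\M$. For the nonatomic part it follows from (S3), since $w^*=w$ outside a countable set. Hence
\begin{equation}\label{eq:supw}
w_k(t)=\big(w_k(u)+\hat X_k(u,t)\big)\vee\sup_{u<s\le t}\big((Kw^*(s))_k+\hat X_k(s,t)\big).
\end{equation}
Recall that $w_\cF=(Kw)_\cF$ and that $\M$ is nonexpansive. It follows that $a=\sup_{[u,T]}\|w-w'\|$ satisfies $a\le\|w(u)-w'(u)\|\vee\kappa a$. So $\|w-w'\|$ is nonincreasing, which proves uniqueness.

Given $u$, choose $u'>u$ with $\hat X_k(u,u')<-(w_k(u)\vee w'_k(u))$ for all $k$. At $t=u'$ the first term in \eqref{eq:supw} is negative for both solutions, and can be dropped. Thus $\|w(u')-w'(u')\|\le\kappa\|w(u)-w'(u)\|$, and we iterate.
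\end{proof}

\begin{remark}\label{rem:exist}
The L\'evy network is the case $\cF=\cO=\emptyset$ of (S1)--(S3), with input $X$. By the lemma and its proof, it is Feller and has at most one stationary law. Such a law exists by the Foster criterion for Feller chains, applied to \eqref{eq:drift} with $T$ large; here $\E\Omega_T=o(T)$ by \eqref{eq:Omega} for $\phi_0$.
\end{remark}

The inputs of the fast stations do not converge, so the usual continuous mapping argument does not apply. The next result replaces it.

\begin{proposition}\label{prop:cont}
Let $(W^n,X^n,L^n)$ solve \eqref{eq:W}, with $W^n(0)\to w^0$. Assume the following.
\begin{enumerate}
\item[(a)] $X^n_\cC(t)\to\hat X(t)$ whenever $J(t)=0$, and $X^n_i(s,t)\to-\infty$ for $s<t$ and $i\in\cF$.
\end{enumerate}
For each $t$ with $J(t)\ne0$, suppose we are given times $s_n<r_n$ tending to $t$, and nondecreasing functions $h_n$ that equal $0$ up to $s_n$ and $1$ from $r_n$ on. Put $E^n=X^n-h_nJ(t)$, or $E^n=X^n$ if $J(t)=0$. Assume, for each $t\ge0$:
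\begin{enumerate}
\item[(b)] For every $\delta>0$ there is a neighbourhood of $t$ in which, for all large $n$ and all $s\le r$, we have $E^n(s,r)\le\delta v$ and $E^n_\cC(s,r)\ge-\delta v_\cC$.
\item[(c)] $E^n_i(s_n,r_n)\to0$ for every $i\in\cF$ with $((I-K)J(t))_i>0$.
\end{enumerate}
Then the spiked problem has a solution with $w_\cC(0)=w^0_\cC$, and $W^n(t)\to w(t)$ for each $t>0$ with $J(t)=0$.
\end{proposition}
\begin{proof}
By (b) and compactness, the increments of $X^n$ on a bounded interval are bounded above, uniformly for large $n$. So $W^n$ is locally bounded, by Lemma \ref{lem:ramp}. By (a) and Helly's theorem, a subsequence of $L^n_\cC$ converges to a nondecreasing right-continuous function $\ell$ at its continuity points in $(0,\infty)$.

Put $w_\cC=w^0_\cC+\hat X+\ell$, and define $w_\cF$ by $q_\cF=0$. Let $\mathcal D$ be the set of $t>0$ at which $J(t)=0$ and $\ell$ is continuous. Its complement is countable.

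\emph{Step 1: $W^n(t_n)\to w(t)$ whenever $t_n\to t\in\mathcal D$.} On $\cC$ this follows from (a), (b) and the monotonicity of $L^n$. The lower bound on $\cF$ then follows from $W^n\ge KW^n$. For the upper bound, let
\[
y=\lim_{\eta\downarrow0}\limsup_n\sup_{|s-t|\le\eta}W^n(s).
\]
Apply \eqref{eq:sup} to $i\in\cF$ at times tending to $t$, with a fixed $u<t$ close to $t$. The first term tends to $-\infty$ by (a). By (b), letting $u\uparrow t$ gives $y_i\le(Ky)_i$. Since $y_\cC=w_\cC(t)$, \eqref{eq:mp} yields $y\le w(t)$.

It follows that $q\ge0$. Moreover, if $t\in\mathcal D$ and $q_k(t)>0$, then $L^n_k$ is constant on a fixed neighbourhood of $t$ for all large $n$. This proves (S3). Lemma \ref{lem:ramp} near time zero gives $w(0)\le w^0$. Hence $\ell(0)=0$, and (S1) holds.

\emph{Step 2: the jump condition.} Fix $t>0$ and $\delta>0$, and write $J=J(t)$. Take $u<t<u'$ in $\mathcal D$, inside the neighbourhood in (b). Lemma \ref{lem:ramp} gives
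\[
w(u')\le\M(w(u)+J)+\frac{\delta v}{1-\kappa}.
\]
Letting $u\uparrow t$, $u'\downarrow t$ and $\delta\downarrow0$ proves the inequality $\le$ in (S2). If $J=0$, the reverse inequality holds because $\ell$ is nondecreasing.

Let $J\ne0$. By (b), $W^n_\cC(s_n)\ge W^n_\cC(u)-\delta v_\cC$. Since $q_\cF(u)=0$, \eqref{eq:mp} gives $W^n(s_n)\ge w(u)-2\delta v$ for large $n$. Put $x=w(u)+J-3\delta v$. By (b) and (c), $W^n_i(r_n)\ge x_i$ for $i\in\cC$ and for the stations in (c). For the remaining $i\in\cF$ we have $x_i\le(Kx)_i$.

Applying \eqref{eq:mp} to $x-W^n(r_n)$ gives $W^n(r_n)\ge x$, and so $W^n(r_n)\ge\M(x)$. By (b) once more,
\[
w_\cC(u')\ge\M(w(u)+J)_\cC-4\delta v_\cC .
\]
This proves (S2).

By (S2), every $t>0$ with $J(t)=0$ belongs to $\mathcal D$. By Lemma \ref{lem:unique}, $w$ does not depend on the subsequence.
\end{proof}

\subsection{Proofs of the main results}
\begin{proof}[Proof of Theorem \ref{thm:limit}]
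We treat both models together. Fix a cluster $\cC$. Let $W^n=W(N\cdot)/b$ and $X^n=X(N\cdot)/b$, with $W$ and $X$ from \eqref{eq:W} and \eqref{eq:X}. Let $\Theta^n(t)$ be the vector $Q_\cO(Nt)$, each coordinate being divided by the scale of its own cluster.

\emph{Step 1: preliminary estimates.} By Proposition \ref{prop:tail} and \eqref{eq:potter}, $(\Theta^n(0),W^n(0))$ is tight. The residual times at zero are tight, and hence $o_P(b)$. By \eqref{eq:idle}, $L_\cO(Nt)=o_P(b)$.

By \eqref{eq:Xi}, and \eqref{eq:Omega} with $z=b$, both $U(Nt)$ and $(V+L)_\cO(Nt)$ are $O_P(b)$. So is $(V+L)_\cH(Nt)$, by \eqref{eq:W} and stationarity. This has two consequences. First, in the queueing network,
\begin{equation}\label{eq:clock}
D(Nt)/N\to\lambda t
\end{equation}
in probability, and the convergence is locally uniform by monotonicity. The arrival counts, and the Poisson clocks of the L\'evy network, obey the corresponding laws of large numbers.

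Second, \eqref{eq:net} gives $Q_\cO(Nt)-Q_\cO(0)=O_P(b)$. The scales of the clusters in $\cO$ are of larger order than $b$, because $x\phi(x)$ is nondecreasing. Hence
\begin{equation}\label{eq:frozen}
\Theta^n(t)-\Theta^n(0)\to0\quad\text{in probability}.
\end{equation}

\emph{Step 2: almost sure convergence of the data.} The primitives and routing vectors drawn after time zero are independent of the initial state. The partial sums converge as in \eqref{eq:regime}. For $i\in\cL$, the points $(l/N,\rho_iS_{i,l}/b)$ converge to a Poisson process with intensity $dt\,\Pi_i(dy)$, and the $S_{i,l}$ obey the functional law of large numbers. Further, for each $m\in\mathbb N$, the walk of Lemma \ref{lem:rw}(b) with $y=b/m$ rises by more than $K_0b/m$ within $mN$ steps with probability $O(Nb^{-3})=o(1)$.

Pass to a subsequence along which $(\Theta^n(0),W^n(0))\Rightarrow(\Theta,w^0)$. By the Skorokhod representation and transfer theorems \cite{Kall}, we may assume that all of these limits hold almost surely, as well as those for the residual times, the clocks and $L_\cO$. The pair $(\Theta,w^0)$ is independent of the limiting driving processes.

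\emph{Step 3: the hypotheses of Proposition \ref{prop:cont}.} By a \emph{source} we mean one of the scaled centred partial sum processes, run along its own clock. In the queueing network, each interarrival or service term is accumulated linearly over its duration. Up to a locally uniformly negligible error, $Z(N\cdot)/b$ is a linear combination of sources with convergent coefficients. In the same sense,
\[
V_j(N\cdot)/b=\rho_j\times(\text{source of }S_j)-\e_jD_j(N\cdot)/b ,
\]
where $D_j(t)$ is to be read as $\lambda_jt$ in the L\'evy network.

By \eqref{eq:clock}, $\e_jD_j(Nt)/b$ converges to $\lambda_j\gamma_jt$ for $j\in\cC\cup\cO$. For $j\in\cF$ it is nondecreasing, with increments that tend to infinity. The source of $S_j$ is locally bounded if $j\notin\cL$, and is $o(N/b)$ if $j\in\cL$. This proves (a). For $i\in\cF\setminus\cL$, the spikes are the jumps of $(\lim\rho_i)Y^{S_i}(\lambda_i\cdot)$.

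The limits of the sources, and the point processes of the stations in $\cL$, are independent and have no fixed jump times. Almost surely, no two of them jump at the same time. So a nonzero $J(t)$ comes from a single term of order $b$ in a single sequence.

If that term is accumulated linearly, let $[s_n,r_n]$ be its duration in scaled time, and let $h_n$ be linear there. This interval has length $O(b/N)\to0$. Otherwise, let $r_n$ be the epoch of the term and $h_n=1_{[r_n,\infty)}$, and take $s_n<r_n$ so close to $r_n$ that $r_n-s_n\to0$ and $X^n(r_n-)-X^n(s_n)\to0$.

Once this term is removed, the ordinary and routing sources have small oscillation near $t$, by $J_1$ convergence. The drift terms of fast stations are nonincreasing. For $i\in\cL$ and given $m$, a small enough neighbourhood of $t$ eventually meets no other service with $S_i>b/m$. The remaining services raise $V_i/b$ there by at most $K_0/m+o(1)$. This proves (b), also when $J(t)=0$.

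Finally, $((I-K)J(t))_i$ is positive only if the large term is a batch or a service at $i$. At the epoch of a batch, $V_i$ changes by at most one. Over a service, $V_i$ changes by $\rho_iS_i+O(1)$. This proves (c).

\emph{Step 4: conclusion.} Proposition \ref{prop:cont} gives a solution $w$ with $W^n(t)\to w(t)$ almost surely, for each fixed $t>0$. By stationarity and \eqref{eq:frozen},
\begin{equation}\label{eq:stat}
(\Theta,w(t))\stackrel{\rm d}{=}(\Theta,w^0),\qquad t>0 .
\end{equation}
In particular $((I-K)w^0)_\cF=0$, so that $w(0)=w^0$. This proves existence in (i).

Any two solutions as in (i) can be realized with the same driving processes, by taking them conditionally independent given those processes. Since $\hat X_k(t)\to-\infty$, Lemma \ref{lem:unique} shows that their marginal laws agree. Coupling the initial values as well shows that they have the same law as processes.

Now let $w'$ be a copy of $w$ that is conditionally independent of $(\Theta,w)$ given the driving processes. Then $w'$ is independent of $\Theta$, and $w(t)-w'(t)\to0$. Letting $t\to\infty$ in \eqref{eq:stat} shows that $\Theta$ and $w^0$ are independent. Thus, in every subsequential limit, each cluster has law $\pi_\cC$ and is independent of the collection of more heavily loaded clusters. This proves (ii) and (iii).
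\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
If the claim fails, it fails along a regime in which $\e_i\to0$ for $i\in\mathcal I$. By \eqref{eq:potter}, the ratios $b(\e_i)/b_\cC$ for $i\in\cC$ are bounded away from zero and infinity, so we may assume that they converge. By Theorem \ref{thm:limit}, the two laws then have the same limit. This is a contradiction.
\end{proof}

\section{Regime I: when can a fast station be ignored?}\label{sec:I}
Replacing the fast stations by instantaneous switches, as in \cite{CM}, gives a network on $\cC$ whose transposed routing matrix is
\[
\bar K=K_{\cC\cC}+K_{\cC\cF}(I-K_{\cF\cF})^{-1}K_{\cF\cC}.
\]
The \emph{reduced process} is the ordinary reflected L\'evy process
\[
q_\cC=q_\cC(0)+(I-\bar K)(\hat X+\ell).
\]
It does not involve the service times of the fast stations.

\begin{theorem}\label{thm:ignore}
In the setting of Theorem \ref{thm:limit}, $\pi_\cC$ is stationary for the reduced process if and only if $\Pi_i=0$ for every $i\in\cF$ from which $\cC$ can be reached without leaving $\cH$.
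\end{theorem}

To prove this, we need the following lemma.

\begin{lemma}\label{lem:reduced}
If there is no spike at $t$, then {\rm(S2)} is the jump rule of the reduced process. In particular, the reduced process solves the spiked problem with $\xi=0$.
\end{lemma}
\begin{proof}
If $y\ge Ky$, then $y_\cC\ge\bar Ky_\cC$. If $((I-K)y)_\cF=0$, then $((I-K)y)_\cC=(I-\bar K)y_\cC$. Let $\bar\M$ be the analogue of $\M$ for $\bar K$, and put $x=w(t-)+J(t)$. We must show that $\M(x)_\cC=\bar\M(x_\cC)$. The inequality $\ge$ follows from the first observation.

If the jump is a batch, then $x\ge Kx$, and both sides equal $x_\cC$. Otherwise $((I-K)x)_\cF\le0$. Extend $\bar\M(x_\cC)$ to the vector $y$ with $((I-K)y)_\cF=0$. Then $y\ge Ky$, and $y\ge x$ by \eqref{eq:mp}. Hence $\M(x)\le y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ignore}]
Consider a spike of height $y$ at station $i$. If $\cC$ cannot be reached from $i$, then $(Ge_i)_\cC=0$. Since $w\le\M(w+ye_i)\le w+yGe_i$, the spike has no effect. Together with Lemmas \ref{lem:unique} and \ref{lem:reduced}, this proves sufficiency.

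Conversely, let $\Pi_i\ne0$. Suppose that a route of probability $g>0$ leads from $i$ through $\cF$ to $k\in\cC$. The vector $z=\M(w+ye_i)-w\ge0$ satisfies $z_i\ge y$ and $z\ge Kz-q$. Following the route, we see that every spike $(t,y)$ at $i$ gives
\[
\Delta w_k(t)\ge gy-q_k(t-).
\]
Let $w$ be the stationary solution, and let $w'$ be the solution without spikes that starts at $w(0)$. By \eqref{eq:supw} and the monotonicity of $\M$, the number $a=\sup_{[0,T]}\|(w'-w)^+\|$ satisfies $a\le\kappa a$. So $w\ge w'$.

If $\pi_\cC$ is stationary for the reduced process, then $w(t)$ and $w'(t)$ have the same law. Hence $w\equiv w'$ almost surely. But $w'$ is independent of the spikes, and is therefore continuous at all spike times. So $q_k'(t)\ge gy$ at every spike $(t,y)$ at $i$. By independence, $\pi_\cC(q_k\ge y_0)=1$ for some $y_0>0$. Then $q'_k$ never vanishes, so $\ell'_k\equiv0$ and $w'_k(t)\to-\infty$. This is impossible.
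\end{proof}

\begin{remark}\label{rem:nondeg}
If $k\in\cC$ and $Y^{S_k}\ne0$, then $\pi_\cC(q_k>0)>0$, so $b_\cC$ is the true scale of station $k$. Indeed, a Gaussian part of $Y^{S_k}$ gives $q_k$ a nonzero quadratic variation. Suppose instead that $Y^{S_k}$ has jumps and $q_k\equiv0$. At such a jump, Lemma \ref{lem:reduced} shows that $z=\Delta w_\cC$ satisfies $z\le0\vee\bar Kz$ and $z_k>0$. This contradicts the maximum principle for $\bar K$.
\end{remark}

In the Brownian case we obtain a criterion that assumes nothing about the non-bottleneck service times beyond a finite mean.

\begin{theorem}\label{thm:brown}
Let $\e_k=\gamma_k\e$, with $\gamma_k>0$, for $k$ in a nonempty set $\cC$, and keep the other loads fixed in $(0,1)$. Suppose that the interarrival times, the batch sizes and the $S_k$, $k\in\cC$, have finite variance. Conditions {\rm(A1)} and {\rm(A2)} are not assumed. As $\e\downarrow0$, $\e Q_\cC$ converges in distribution to the stationary law of the reduced reflected Brownian motion if and only if
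\[
x^2\,\Pb(S_i>x)\to0\qquad(x\to\infty)
\]
for every $i\notin\cC$ from which $\cC$ can be reached.
\end{theorem}
\begin{proof}
Stations from which $\cC$ cannot be reached do not influence the others, so we delete them. Sufficiency follows from Theorems \ref{thm:limit} and \ref{thm:ignore}, with $\phi(x)=1/x$ and with $\cL=\cF$ the complement of $\cC$.

For necessity, suppose that $p_n=\Pb(S_i>x_n)\ge cx_n^{-2}$ for some $i\in\cF$ and some $x_n\to\infty$. Fix a large $y$, and take $\e=y/x_n$ and $N=\e^{-2}$. Let $m$ be the number of services started at $i$ in $(0,N]$. Then $\E m=\lambda_iN$, and $\E m^2\le CN^2$ by comparison with a renewal count.

Let $\tau$ be the index of the first service started after time zero with $S_i>x_n$, and let $\mathcal E=\{\tau\le m\}$. The event $\{m\wedge\tau\ge l\}$ is independent of the $l$th service time. Hence
\[
\Pb(\mathcal E)=p_n\E(m\wedge\tau)\ge p_n\E(m;\mathcal E^c)\ge p_nN\big(\lambda_i-C\sqrt{\Pb(\mathcal E)}\big).
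\]
Since $p_nN\ge cy^{-2}$, it follows that $\Pb(\mathcal E)\ge cy^{-2}$.

On $\mathcal E$, and for large $n$, $V_i$ rises by $\rho_ix_n$ over a subinterval of $[0,2N]$. Since $W\ge KW$, there are $k\in\cC$ and $g>0$ with $W_k\ge gW_i$. By \eqref{eq:W}, on $\mathcal E$,
\[
\e W_k(2N)\ge g\rho_iy-C\Omega',\qquad \Omega'=\e\sup_{t\le2N}\big(|U(t)|+|V_k(t)|\big).
\]
With probability tending to one, $\Omega'$ is bounded by a constant plus $C\e$ times the maxima of finitely many centred walks, each with finite variance and $CN$ steps. By Donsker's theorem, $\limsup_n\Pb(\Omega'>u)\le Ce^{-cu^2}$.

Moreover $Q_\cF$ is tight, by Proposition \ref{prop:tail} applied with $\cL=\emptyset$ and $\phi=\phi_0$. Therefore, for all large $y$,
\[
\limsup_{\e\downarrow0}\Pb\big(\e|Q_\cC|\ge cy\big)\ge cy^{-2}.
\]
Any limit law of $\e Q_\cC$ as $\e\downarrow0$ thus has an infinite second moment.

On the other hand, \eqref{eq:drift} with $\e=1$ also holds for the reflected Brownian motion. There $\Omega_T$ is independent of the starting point, is of order $\sqrt T$, and has Gaussian tails. For large $T$ and small $s>0$, $e^{s\|w\|}$ is therefore a geometric Lyapunov function. So the stationary law has an exponential moment, and cannot be the limit.
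\end{proof}

\section{Explicit limit laws}\label{sec:explicit}
Suppose that the routing has no cycles and that $\cC=\{k\}$. Choose $\e=\lambda_k\e_k$, so that $\E\hat X(1)=-1$. For $i\in\cF$, let $f_i$ be the probability that a customer at $i$ reaches $k$ without leaving $\cH$. Put
\[
\chi(t)=\sum_{i\in\cF}f_i\xi_i(t),\qquad \bar\Pi(y)=\sum_{i:f_i>0}\lambda_i\Pi_i(y/f_i,\infty).
\]
The limit law is then the maximum of a perturbed L\'evy process; compare the perturbed random walks of \cite{AG}.

\begin{proposition}\label{prop:explicit}
In this setting, $\pi_\cC$ is the law of $\sup_{t\ge0}(\hat X(t)+\chi(t))$. Suppose further that $\bar\Pi(y)=ay^{-\alpha}$ and $\log\E e^{-s\hat X(1)}=s+\sigma s^\alpha$, where $1<\alpha\le2$ and $a,\sigma\ge0$. Then, for $x>0$, the distribution function $F$ of $\pi_\cC$ is as follows.
\begin{enumerate}
\item[(i)] If $\sigma=0$, then $F(x)=\exp\big(-ax^{1-\alpha}/(\alpha-1)\big)$.
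\item[(ii)] If $\sigma>0$, let $s_0\ge\alpha-1$ be the unique root of $\psi(s)=\sigma\Gamma(s+1)/\Gamma(s+1-\alpha)-a$, and put $s_m=s_0+m(\alpha-1)$. Then $F(x)=g(x)/g(\infty)$, where
\[
g(x)=\sum_{m\ge0}(-1)^mx^{s_m}\prod_{l=1}^m\frac{s_{l-1}}{\psi(s_l)}
\]
and the limit $g(\infty)$ exists in $(0,\infty)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Since there are no cycles, $w_k=q_k$, and $w$ vanishes at the stations of $\cH$ upstream of $k$. A spike of height $y$ at $i$ therefore moves $w_k$ to $w_k\vee f_iy$. With Lemma \ref{lem:reduced}, this shows that (S1)--(S3) are solved by
\[
w_k(t)=\big(w_k(0)+\hat X(t)\big)\vee\sup_{0<s\le t}\big(\chi(s)+\hat X(s,t)\big).
\]
Reversing time and letting $t\to\infty$ gives the first claim. Conditioning on $\hat X$,
\begin{equation}\label{eq:FK}
F(x)=\E\Big[\exp\Big(-\int_0^\infty\bar\Pi(x-\hat X(t))\,dt\Big);\ \sup_t\hat X(t)\le x\Big],
\end{equation}
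which yields (i).

For (ii), note that $\psi$ increases on $[\alpha-1,\infty)$ from $-a$ to infinity, with $\psi(s)\sim\sigma s^\alpha$. So $g(x)/x^{s_0}$ is an entire function of $x^{\alpha-1}$. Set $g=0$ on $(-\infty,0]$. The process $x-\hat X$ has no positive jumps, and its generator $\mathcal G$ satisfies
\[
\mathcal Gx_+^s=sx^{s-1}+(\psi(s)+a)x^{s-\alpha},\qquad x>0 .
\]
Since $s_m-\alpha=s_{m-1}-1$, we get $\mathcal Gg(x)=ax^{-\alpha}g(x)$.

Apply It\^o's formula up to the exit from $(\eta,y)$, where $0<\eta<x<y$, and let $\eta\downarrow0$. With $\tau_y$ the time at which $x-\hat X$ hits $y$, we find
\[
g(x)=g(y)\,\E\Big[\exp\Big(-a\int_0^{\tau_y}(x-\hat X(t))^{-\alpha}dt\Big);\ \sup_{t\le\tau_y}\hat X(t)<x\Big].
\]
The supremum of $\hat X$ has a continuous law. By \eqref{eq:FK}, the expectation therefore tends to $F(x)>0$ as $y\to\infty$. Since $g(x)>0$ for small $x$, the result follows.
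\end{proof}

For $a=0$, the series reduces to $F(x)=1-E_{\alpha-1}(-x^{\alpha-1}/\sigma)$, with $E_{\alpha-1}$ the Mittag-Leffler function. These are the Regime I laws of \cite{KBM}. For $\alpha=2$, the function $g$ solves $\sigma g''+g'=ax^{-2}g$, which gives
\[
F(x)=\sqrt{\pi x/\sigma}\;e^{-x/(2\sigma)}\,I_{\sqrt{1/4+a/\sigma}}\Big(\frac{x}{2\sigma}\Big),
\]
where $I$ is the modified Bessel function. This law replaces the exponential one when an upstream station with fixed load has a service tail asymptotic to a positive multiple of $x^{-2}$.

\begin{example}
Take two stations in tandem, with Poisson arrivals of rate one. Let $\Pb(S_1>x)\sim a_1x^{-\alpha}$ with $1<\alpha<2$, and let $S_2$ have finite variance. Use $\phi(x)=x^{1-\alpha}$. For fixed $\rho_1$ and $\e=\e_2\downarrow0$, Theorem \ref{thm:limit} and Proposition \ref{prop:explicit}(i) give
\[
\Pb\big(\e^{1/(\alpha-1)}Q_2\le x\big)\to\exp\Big(-\frac{a_1\rho_1^\alpha}{\alpha-1}\,x^{1-\alpha}\Big).
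\]
Deleting the first station would predict a queue of order $1/\e$. So the Regime I reduction has the wrong order of magnitude, however small $\rho_1$ is. The two-station L\'evy network has the correct limit.
\end{example}

\section{Discussion and concluding remarks}
Under (A1) and (A2), the comparison of regimes raised in \cite{KBM} has a precise answer for generalized Jackson networks. The L\'evy approximation that retains every station is asymptotically exact in every regime. The approximation that deletes the less loaded stations is exact precisely when none of their spikes can reach the bottlenecks. A fluid server has no long services, and hence no spikes. This explains why the upstream server is invisible in \cite{KBM}, even for infinite-variance input.

The results have some limits. The scale $b(\e)$ is set by the heaviest tails in the network. Outside the situation of Remark \ref{rem:nondeg}, a station shielded from those tails may have limit zero, and we do not then determine its smaller scale. Tails of index one violate (A2), and for them only Proposition \ref{prop:tail} and Theorem \ref{thm:brown} apply. We obtain no rate of convergence, and we do not treat the joint law with the unscaled queues at stations of fixed load.

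\appendix
\section{Useful random walk estimates}\label{app}
The \emph{rise} of a walk within $m$ steps is the largest sum of consecutive steps among the first $m$, the empty sum included.

\begin{lemma}\label{lem:rw}
Let $T,z\ge1$. Let $m$ be a stopping time for the sequence concerned, or independent of it, with $\E m\le CT$.
\begin{enumerate}
\item[(a)] Under {\rm(A1)}, for every ordinary primitive or routing vector $\zeta$,
\[
\E\max_{k\le m}\Big|\sum_{l\le k}(\zeta_l-\E\zeta)\Big|\le C\big(z+T\phi(z)\big).
\]
\item[(b)] Under {\rm(A1)} and {\rm(A2)}, let $i\in\cL$ and $r=\frac12(1+\rho_i)$. There is a constant $K_0$ such that, for $y\ge1$, the walk with steps $rS_i1\{S_i\le y\}-1$ rises by more than $K_0y$ within $m$ steps with probability at most $Cy^{-3}\E m$. The walk with steps $rS_i-1$ has expected rise at most $C(z+T\phi(z))$ within $m$ steps.
\end{enumerate}
\end{lemma}
\begin{proof}
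(a) Split $\zeta$ at level $z$. By Doob's inequality and Wald's identities, the left side is at most
\[
2\sqrt{\E m\;\E(\zeta^2;\zeta\le z)}+2\,\E m\;\E(\zeta;\zeta>z)\le C\big(\sqrt{Tz\phi(z)}+T\phi(z)\big).
\]
This implies the claim. Routing vectors are bounded, and are treated coordinatewise using $z\phi(z)\ge\phi(1)$.

(b) By (A1) and \eqref{eq:potter}, $\E S_i^p<\infty$ for some $p\in(1,2)$. Put $\vartheta=(p-1)\log y/(2y)$. Since $e^u\le1+u+u^pe^u$ for $u\ge0$,
\[
\log\E\exp\big(\vartheta(rS_i1\{S_i\le y\}-1)\big)\le-\vartheta(1-r)+\vartheta^pe^{\vartheta y}\,\E S_i^p .
\]
The right side is negative for large $y$, because $1-r\ge\rho_0/2$ and $\vartheta^{p-1}e^{\vartheta y}\to0$. Take $K_0=6/(p-1)$. By the maximal inequality for supermartingales, the walk started at any given step ever gains $K_0y$ with probability at most $e^{-\vartheta K_0y}=y^{-3}$. Summing over the starting steps up to $m$ gives the first claim; bounded $y$ is covered by the constant.

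The untruncated walk thus rises by more than $K_0y$ with probability at most
\[
CT\big(\Pb(S_i>y)+y^{-3}\big)\le CT\phi(y)/y .
\]
Integrating over $y\ge z$ and using \eqref{eq:potter} gives the second claim.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AG} V.F. Araman and P.W. Glynn (2005). Diffusion approximations for the maximum of a perturbed random walk. \emph{Adv. Appl. Probab.} 37.
\bibitem{BFL} F. Baccelli, S. Foss and M. Lelarge (2005). Tails in generalized Jackson networks with subexponential service-time distributions. \emph{J. Appl. Probab.} 42.
\bibitem{BC} O.J. Boxma and J.W. Cohen (1999). Heavy-traffic analysis for the GI/G/1 queue with heavy-tailed distributions. \emph{Queueing Syst.} 33.
\bibitem{BD} O.J. Boxma and Q. Deng (2000). Asymptotic behaviour of the tandem queueing system with identical service times at both queues. \emph{Math. Methods Oper. Res.} 52.
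\bibitem{BDM} A. Braverman, J.G. Dai and M. Miyazawa (2017). Heavy traffic approximation for the stationary distribution of a generalized Jackson network: the BAR approach. \emph{Stoch. Syst.} 7.
\bibitem{BL} A. Budhiraja and C. Lee (2009). Stationary distribution convergence for generalized Jackson networks in heavy traffic. \emph{Math. Oper. Res.} 34.
\bibitem{CM} H. Chen and A. Mandelbaum (1991). Stochastic discrete flow networks: diffusion approximations and bottlenecks. \emph{Ann. Probab.} 19.
\bibitem{CDG} Z.-Q. Chen, J.G. Dai and J. Guang (2025). Functional limits of generalized Jackson networks in multi-scale heavy traffic. arXiv:2508.17015.
\bibitem{CSW} M. Czysto{\l}owski, W. Szczotka and W.A. Woyczy\'nski (2013). L\'evy processes as heavy traffic limits of tandem queues with heavy tails. \emph{Probab. Math. Statist.} 33.
\bibitem{Dai} J.G. Dai (1995). On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. \emph{Ann. Appl. Probab.} 5.
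\bibitem{DGX} J.G. Dai, P.W. Glynn and Y. Xu (2023). Asymptotic product-form steady-state for generalized Jackson networks in multi-scale heavy traffic. arXiv:2304.01499.
\bibitem{DKM} K. D\k{e}bicki, N. Kriukov and M. Mandjes (2026). L\'evy-driven queuing networks in multi-scale light and heavy traffic. arXiv:2602.04024.
\bibitem{GZ} D. Gamarnik and A. Zeevi (2006). Validity of heavy traffic steady-state approximations in generalized Jackson networks. \emph{Ann. Appl. Probab.} 16.
\bibitem{GTZ} H.C. Gromoll, B. Terwilliger and B. Zwart (2018). Heavy traffic limit for a tandem queue with identical service times. \emph{Queueing Syst.} 89.
\bibitem{Harrison} J.M. Harrison (1978). The diffusion approximation for tandem queues in heavy traffic. \emph{Adv. Appl. Probab.} 10.
\bibitem{HR} J.M. Harrison and M.I. Reiman (1981). Reflected Brownian motion on an orthant. \emph{Ann. Probab.} 9.
\bibitem{HS} T. Huang and K. Sigman (1999). Steady-state asymptotics for tandem, split-match and other feedforward queues with heavy tailed service. \emph{Queueing Syst.} 33.
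\bibitem{Kall} O. Kallenberg (2002). \emph{Foundations of Modern Probability}, 2nd ed. Springer.
\bibitem{Kingman} J.F.C. Kingman (1961). The single server queue in heavy traffic. \emph{Proc. Cambridge Philos. Soc.} 57.
\bibitem{KBM} D.T. Koops, O.J. Boxma and M.R.H. Mandjes (2015). A tandem fluid network with L\'evy input in heavy traffic. arXiv:1512.06679.
\bibitem{Reiman} M.I. Reiman (1984). Open queueing networks in heavy traffic. \emph{Math. Oper. Res.} 9.
\bibitem{SW} S. Shneer and V. Wachtel (2009). Heavy-traffic analysis of the maximum of an asymptotically stable random walk. arXiv:0902.2185.
\bibitem{Whitt} W. Whitt (2002). \emph{Stochastic-Process Limits}. Springer.
\end{thebibliography}
\end{document}
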